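# The highest finite sample breakdown point of scale estimates for fuzzy data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robust estimate of the scale of a fuzzy dataset should neither explode nor implode when some observations are replaced. De la Rosa de Sáa *et al.* proved that the fuzzy versions of three Rousseeuw–Croux estimates have finite sample breakdown point $\lfloor n/2\rfloor/n$ at samples without ties, and stated that no scale estimate does better.**

**This paper determines the highest breakdown point of scale estimates at every sample of fuzzy numbers, ties allowed, together with the exact trade-off between explosion and implosion. The answer depends on the multiplicities of the observations and on which Hukuhara differences between them exist. It can exceed the bound of Davies and Gather, which is sharp for real-valued data.**

**An explicit Lipschitz estimate has a breakdown point at least as high as those of the three earlier estimates at every sample, and it is optimal at every sample without ties. It reaches $\lfloor (n+1)/2\rfloor/n$ whenever no observation is a summand of more than half of the observations, so the earlier value is not always maximal when $n$ is odd. For $n\ge6$, no single estimate is optimal at all samples. A second explicit estimate achieves at least two thirds of the optimum at every sample, and this factor is asymptotically sharp.**

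***Index Terms*—finite sample breakdown point, fuzzy number-valued data, Hukuhara difference, random fuzzy numbers, robust scale estimate, tied observations**

## I. Introduction

Ratings and other human judgements are often recorded as fuzzy numbers, so that each datum carries both a position and an amount of imprecision. Random fuzzy numbers (RFNs, see Puri and Ralescu [1]) model the sampling of such data. Their spread is summarized by scale estimates, and the resistance of a scale estimate is usually measured by its finite sample breakdown point (fsbp, see Donoho and Huber [2]). This is the smallest fraction of the data whose replacement can drive the estimate to infinity (explosion) or to zero (implosion).

For real-valued data the best possible fsbp is known. At samples without ties it is $\lfloor n/2\rfloor/n$, a value attained by the estimates $S$, $Q$ and $T$ of Rousseeuw and Croux [3], [4]. If the most frequent value occurs $m$ times, the bound is

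$$\frac1n\left\lfloor\frac{n+1-m}{2}\right\rfloor. \tag{1}$$

Davies and Gather [5, Theorem 3.2] derived (1) from equivariance under a group, and attained it at all samples with a modified median absolute deviation [5, Section 5.2]. See also Davies [6] and Davies and Gather [7].

For fuzzy data, De la Rosa de Sáa *et al.* first studied the median distance deviation [8] and then extended $S$, $Q$ and $T$ [9]. Theorems IV.1–IV.3 of [9] give these extensions the explosion breakdown point $\lfloor (n+1)/2\rfloor/n$ and the implosion breakdown point $\lfloor n/2\rfloor/n$. They also assert that the resulting fsbp is the highest possible. Two issues remain:

- the theorems exclude ties, and ties lower the implosion breakdown point of all three estimates;
- a translation by a fuzzy number cannot in general be undone, so the group argument behind (1) does not apply.

The second issue turns out to be a source of extra robustness. Replacing many observations by copies of a value $v$ does not hide a remaining observation that is not of the form $v+W$. Moreover, the failure to be of this form can be measured by a quantity that stays bounded however far away that observation lies.

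The aim of this paper is to determine exactly how much can be gained in this way. Let $m_{\mathbf x}(v)$ count the observations equal to $v$, and let $d_{\mathbf x}(v)$ count those that are not of the form $v+W$ with $W$ a fuzzy number. We prove that the highest fsbp at a sample $\mathbf x$ is $K(\mathbf x)/n$, where

$$K(\mathbf x)=\min_{v}\ \max\left\{\left\lfloor\frac{n+1-m_{\mathbf x}(v)}2\right\rfloor,\ d_{\mathbf x}(v)\right\} \tag{2}$$

and $v$ ranges over all fuzzy numbers. The breakdown values computed in [9] are correct, but their asserted maximality fails for odd $n$. Without ties the gain is at most one observation. With ties it can be a fixed fraction of the sample: for even $n$ there are samples at which $S$, $Q$ and $T$ have fsbp at most $1/n$, the bound (1) is about $1/4$, and our estimate has fsbp $1/2$.

Two of our tools are adapted from earlier work. The upper bounds modify the classical argument of dilating part of the sample, as in [5]. The idea of letting the required number of neighbours depend on the ties among them also comes from [5]. We have not found an earlier use of Hukuhara differences to raise a breakdown point.

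Section II collects the preliminary tools and Section III defines the estimates. Section IV states the finite sample results, including a description of what one estimate can achieve at all samples simultaneously. Section V treats large samples, and Section VI contains some final comments. The proofs are in the Appendix.

## II. Preliminary tools

### A. The space of fuzzy numbers

Let $\mathcal F$ be the space of bounded fuzzy numbers, that is, of mappings $U:\mathbb R\to[0,1]$ whose levels $U_\alpha=\{U\ge\alpha\}$, $0<\alpha\le1$, and $U_0=\mathrm{cl}\{U>0\}$ are nonempty compact intervals.

We use the representation theorem of Goetschel and Voxman [10]. Two bounded functions $l\le u$ on $[0,1]$ are the endpoint functions $\inf U_\alpha$, $\sup U_\alpha$ of some $U\in\mathcal F$ if and only if $l$ is nondecreasing, $u$ is nonincreasing, and both are left-continuous on $(0,1]$ and right-continuous at $0$.

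The trapezoidal number $\mathrm{Tra}(a,b,c,d)$ has levels $[a+\alpha(b-a),\,d-\alpha(d-c)]$, and $\mathrm{Tri}(a,b,c)=\mathrm{Tra}(a,b,b,c)$. Real numbers are regarded as elements of $\mathcal F$. Sums and products by scalars are defined levelwise. Addition is cancellative, and $aU+bU=(a+b)U$ for $a,b\ge0$.

**Definition II.1.** *$U$ is a **summand** of $V$, written $U\preceq V$, if $V=U+W$ for some $W\in\mathcal F$.*

The number $W$ is then the Hukuhara difference of $V$ and $U$ [11]. A real number is a summand of every fuzzy number. For trapezoidal numbers, $U\preceq V$ means that none of the three lengths $b-a$, $c-b$, $d-c$ is larger for $U$ than for $V$.

### B. A metric and a one-sided discrepancy

Topological statements refer to the 1-norm distance (Diamond and Kloeden [12]),

$$\rho_1(U,V)=\frac12\int_0^1\big(|\inf U_\alpha-\inf V_\alpha|+|\sup U_\alpha-\sup V_\alpha|\big)\,d\alpha .$$

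The imprecision of $U$ is described by three nonnegative functions, where $\alpha<\alpha'$ are levels in $(0,1]$:

$$\ell_U(\alpha)=\sup U_\alpha-\inf U_\alpha,$$
$$L_U(\alpha,\alpha')=\inf U_{\alpha'}-\inf U_\alpha,\qquad R_U(\alpha,\alpha')=\sup U_\alpha-\sup U_{\alpha'} .$$

**Definition II.2.** *With $a^+=\max\{a,0\}$, the **summand defect** of $U$ in $V$ is*

$$\delta(U,V)=\frac14\int_0^1(\ell_U-\ell_V)^+\,d\alpha+\frac14\iint_{0<\alpha<\alpha'\le1}\big[(L_U-L_V)^++(R_U-R_V)^+\big]\,d\alpha\,d\alpha' .$$

**Lemma II.1.** *For all $U,V,U',V',W\in\mathcal F$ and $c\in\mathbb R$:*

*(a) $\delta(U+W,V+W)=\delta(U,V)$ and $\delta(cU,cV)=|c|\,\delta(U,V)$;*

*(b) $\delta(U,V)=0$ if and only if $U\preceq V$;*

*(c) $|\delta(U,V)-\delta(U',V')|\le\rho_1(U,U')+\rho_1(V,V')$;*

*(d) $\delta(U,V)\le\rho_1(U,0)$.*

The essential point is that the bound in (d) does not depend on $V$.

### C. Scale estimates and their breakdown points

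Throughout, $n\ge2$ and $h_n=\lfloor n/2\rfloor+1$. Operations on a sample $\mathbf x=(x_1,\dots,x_n)\in\mathcal F^n$ act on each entry. The next two definitions are those of [9], written for samples.

**Definition II.3.** *A **scale estimate** is a mapping $\tau:\mathcal F^n\to[0,\infty)$, not identically zero and invariant under permutations, such that $\tau(c\,\mathbf x)=|c|\,\tau(\mathbf x)$ and $\tau(\mathbf x+U)=\tau(\mathbf x)$ for all $c\in\mathbb R$ and $U\in\mathcal F$.*

**Definition II.4.** *For $0\le k\le n$, let $N_k(\mathbf x)$ be the set of samples in $\mathcal F^n$ that differ from $\mathbf x$ in at most $k$ positions. Put*

$$\kappa^+(\tau,\mathbf x)=\min\Big\{k:\sup_{N_k(\mathbf x)}\tau=\infty\Big\},\qquad \kappa^-(\tau,\mathbf x)=\min\Big\{k:\inf_{N_k(\mathbf x)}\tau=0\Big\},$$

*and $\kappa=\min\{\kappa^+,\kappa^-\}$. The **explosion breakdown point**, the **implosion breakdown point** and the **fsbp** are $\kappa^+/n$, $\kappa^-/n$ and $\kappa/n$.*

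Note that $1\le\kappa^+\le n$, and that $\kappa^-=0$ exactly when $\tau(\mathbf x)=0$. For $v\in\mathcal F$ we write

$$m_{\mathbf x}(v)=\#\{i:x_i=v\},\qquad d_{\mathbf x}(v)=\#\{i:v\not\preceq x_i\},\qquad m(\mathbf x)=\max_v m_{\mathbf x}(v).$$

Clearly $d_{\mathbf x}(v)\le n-m_{\mathbf x}(v)$ and $d_{\mathbf x}(0)=0$. Adding the same fuzzy number to $\mathbf x$ and to $v$ leaves these counts unchanged.

To recall the estimates of [9], take for each $i$ the $h_n$-th smallest of the distances $\rho_1(x_i,x_j)$, $j=1,\dots,n$. Then $S$ is the $\lfloor(n+1)/2\rfloor$-th smallest of these $n$ numbers, and $T$ is the mean of the $h_n$ smallest. The estimate $Q$ is the $\binom{h_n}2$-th smallest of the distances $\rho_1(x_i,x_j)$, $i<j$.

## III. Location-free scale estimates based on the summand defect

### A. The new estimates

**Definition III.1.** *A **size rule** is a mapping $g:\{0,\dots,n\}\to\{1,\dots,n\}$ with $g(0)=g(1)$ and $g(t+1)-g(t)\in\{0,1\}$ for all $t<n$. A nonempty set $J$ of indices is **$g$-large** for $\mathbf x$ if $\#J\ge g(m(\mathbf x_J))$, where $\mathbf x_J=(x_j)_{j\in J}$.*

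Thus $g(t)$ is nondecreasing and $g(t)-t$ is nonincreasing. The set of all indices is always $g$-large.

**Definition III.2.** *For a size rule $g$, let*

$$r_i(\mathbf x)=\min_{J\ g\text{-large}}\ \max_{j\in J}\rho_1(x_i,x_j),\qquad D_i(\mathbf x)=\frac1n\sum_{j=1}^n\delta(x_i,x_j),$$

*and define*

$$H_g(\mathbf x)=\min_{1\le i\le n}\big\{r_i(\mathbf x)+D_i(\mathbf x)\big\}.$$

*We write $H_h$ when $g$ is the constant $h$, and $H=H_{h_n}$.*

For $H_h$, the number $r_i$ is simply the $h$-th smallest distance from $x_i$. For $H$, it is the high median already used in $S$ and $T$.

### B. Illustrative example

Let $\mathbf x=(\mathrm{Tri}(0,0,1),\mathrm{Tri}(0,\tfrac12,1),\mathrm{Tri}(0,1,1))$. Between $\mathrm{Tri}(0,s,1)$ and $\mathrm{Tri}(0,s',1)$ one has $\rho_1=|s-s'|/2$ and $\delta=|s-s'|/24$. Hence $S=Q=T=1/4$ and $H=19/72$.

Replacing $x_1$ by a copy of $x_2$ makes $S$, $Q$ and $T$ vanish, so their fsbp is $1/3$. By contrast, inequalities (5) and (6) in the Appendix keep $H$ in $[1/144,\,5/4]$ under every replacement of one observation. Its fsbp is $2/3$.

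### C. The new estimates are scale estimates

**Proposition III.1.** *Every $H_g$ is a scale estimate. For constant rules,*
$$|H_h(\mathbf x)-H_h(\mathbf y)|\le4\max_i\rho_1(x_i,y_i).$$

### D. Remarks on computation and on trapezoidal data

Adding an index to a $g$-large set keeps it $g$-large, since the required size grows by at most one. So $r_i$ is found by scanning the observations in order of distance from $x_i$ until the scanned set is $g$-large. Computing $H_g$ takes $O(n^2)$ evaluations of $\rho_1$ and $\delta$, and $O(n^2\log n)$ further operations.

For trapezoidal data, a closed formula for $\rho_1$ is given in [9], and there is one for $\delta$ too. Let $e_1,e_2,e_3$ be the lengths $b-a$, $c-b$, $d-c$ of $U$ minus the corresponding lengths of $V$. Direct integration gives

$$\delta(U,V)=\frac{\Phi(e_1+e_2+e_3,\ e_2)}4+\frac{e_1^++e_3^+}{24},$$

where $\Phi(p,q)=\dfrac{(p^+)^2-(q^+)^2}{2(p-q)}$ for $p\ne q$, and $\Phi(p,p)=p^+$.

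## IV. Formal analysis of the finite sample breakdown points

For a size rule $g$, put

$$B_g(\mathbf x)=\min_{v\in\mathcal F}\ \max\big\{g(m_{\mathbf x}(v))-m_{\mathbf x}(v),\ d_{\mathbf x}(v)\big\}, \tag{3}$$

and write $B_h$ when $g$ is the constant $h$. Taking $v=0$ in (2) and (3) shows that

$$K(\mathbf x)\le\lfloor(n+1)/2\rfloor,\qquad B_g(\mathbf x)\le g(0). \tag{4}$$

Values $v$ outside the sample give terms at least as large as these bounds. It therefore suffices to minimize over $v\in\{0,x_1,\dots,x_n\}$.

### A. The optimum at a given sample

**Theorem IV.1.** *Let $\mathbf x\in\mathcal F^n$ be any sample and let $1\le h\le n$.*

*(i) Every scale estimate $\tau$ with $\kappa^+(\tau,\mathbf x)\ge n+1-h$ satisfies $\kappa^-(\tau,\mathbf x)\le B_h(\mathbf x)$.*

*(ii) The estimate $H_h$ attains this bound:*
$$\kappa^+(H_h,\mathbf x)=n+1-h,\qquad \kappa^-(H_h,\mathbf x)=B_h(\mathbf x).$$

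*Therefore the highest fsbp of a scale estimate at $\mathbf x$ is exactly $K(\mathbf x)/n$. If $K(\mathbf x)\ge1$, it is attained by $H_h$ with $h=n+1-K(\mathbf x)$.*

For a real-valued sample, (2) reduces to the numerator of (1). The optimal $h$ in Theorem IV.1 depends on the sample. The next result concerns the single estimate $H$.

**Theorem IV.2.** *For every $\mathbf x\in\mathcal F^n$ and every $\sigma\in\{S,Q,T\}$,*

$$\kappa^+(H,\mathbf x)=\kappa^+(\sigma,\mathbf x)=\left\lfloor\frac{n+1}2\right\rfloor,$$
$$\kappa^-(H,\mathbf x)=B_{h_n}(\mathbf x)\ \ge\ (h_n-m(\mathbf x))^+\ \ge\ \kappa^-(\sigma,\mathbf x).$$

*Moreover:*

*(i) If $d_{\mathbf x}(x_i)\ge n/2$ for all $i$, then $\kappa(H,\mathbf x)=K(\mathbf x)=\lfloor(n+1)/2\rfloor$, whether or not there are ties. This condition holds on an open dense subset of $\mathcal F^n$ consisting of samples without ties.*

*(ii) If $\mathbf x$ has no ties and the condition in (i) fails, then $\kappa(H,\mathbf x)=K(\mathbf x)=\lfloor n/2\rfloor$.*

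*Therefore $H$ has the highest possible fsbp at every sample without ties.*

**Remark IV.1.** Let $n$ be even, and take $n/2$ copies each of $\mathrm{Tri}(0,0,1)$ and $\mathrm{Tri}(0,1,1)$. By Theorem IV.2, $H$ has fsbp $1/2$, while $S$, $Q$ and $T$ have fsbp at most $1/n$. Formula (1) would give $\lfloor(n+2)/4\rfloor/n$.

On the other hand, (1) cannot be exceeded when a most frequent value is real. The 23 responses in [9, Table I] are of this kind, with the real number $10$ occurring three times. There $K=10$, attained by $H_{13}$, while $S$, $Q$ and $T$ have $\kappa\le9$.

**Remark IV.2.** The estimates of [9] can be modified so as to share both breakdown points of $H$. Suppose that a scale estimate $\sigma$ satisfies $\sigma\ge\gamma H$ for some $\gamma>0$, and that $\kappa^+(\sigma,\mathbf x)\ge\lfloor(n+1)/2\rfloor$. The first condition gives $\kappa^+(\sigma,\mathbf x)\le\kappa^+(H,\mathbf x)$ and $\kappa^-(\sigma,\mathbf x)\ge\kappa^-(H,\mathbf x)$. The second condition and Theorem IV.1 give the reverse inequalities.

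This applies to $\max\{Q,\gamma H\}$. By (5) below, it also applies to the versions of $S$ and $T$ in which each high median $r_i$ is replaced by $r_i+D_i$. On real-valued samples these two versions coincide with $S$ and $T$.

### B. What one estimate can achieve at all samples

The next theorem shows that the family $H_g$ is complete, up to a translation of the data.

**Theorem IV.3.**

*(i) For every size rule $g$ and every $\mathbf x\in\mathcal F^n$,*
$$\kappa^+(H_g,\mathbf x)\ge n+1-g(m(\mathbf x)),\qquad\kappa^-(H_g,\mathbf x)\ge B_g(\mathbf x).$$

*(ii) For every scale estimate $\tau$ there are a size rule $g$ and a fuzzy number $W$ such that, for all $\mathbf x\in\mathcal F^n$,*
$$\kappa^+(\tau,\mathbf x)\le n+1-g(m(\mathbf x)),\qquad\kappa^-(\tau,\mathbf x+W)\le B_g(\mathbf x).$$

*(iii) If $\tau$ is lower semicontinuous, then (ii) holds with a constant rule and $W=0$. Hence a single $H_h$ has explosion and implosion breakdown points at least those of $\tau$ at every sample.*

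In particular, let $p$ and $q$ be translation invariant functions on $\mathcal F^n$. Some scale estimate has $\kappa^+\ge p$ and $\kappa^-\ge q$ everywhere if and only if, for some size rule $g$, one has $p(\mathbf x)\le n+1-g(m(\mathbf x))$ and $q(\mathbf x)\le B_g(\mathbf x)$ for all $\mathbf x$.

The rule $g(t)=\lceil(n+t)/2\rceil$, $t\ge1$, corresponds to the construction in [5]. By (i), it guarantees at least the value (1) at every fuzzy sample. For real-valued data, that is optimal at all samples at once. For fuzzy data, uniform optimality is impossible when $n\ge6$.

**Theorem IV.4.**

*(i) The mapping*
$$g^*(t)=\max\Big\{h_n,\ \min\big\{n,\ t+1+\lfloor(n-t)/3\rfloor\big\}\Big\}$$
*is a size rule, and $\kappa(H_{g^*},\mathbf x)\ge\frac23K(\mathbf x)$ for every $\mathbf x\in\mathcal F^n$. If $\mathbf x$ has no ties, then $\kappa(H_{g^*},\mathbf x)=K(\mathbf x)$.*

*(ii) If a scale estimate $\tau$ satisfies $\kappa(\tau,\mathbf x)\ge cK(\mathbf x)$ for all $\mathbf x\in\mathcal F^n$, then*
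$$c\le\frac23\left(1+\frac1{\lfloor n/2\rfloor}\right).$$

*Therefore the best uniform factor tends to $2/3$ as $n\to\infty$, and for $n\ge6$ no scale estimate has the highest fsbp at all samples.*

## V. Large-sample analysis of the robustness

The protection against implosion does not fade as $n$ grows. Let $X$ be an RFN, that is, a Borel measurable random element of $(\mathcal F,\rho_1)$. Let $\mathbf X_n$ consist of the first $n$ terms of a sequence of independent copies of $X$, and put

$$\beta=\inf_{v\in\mathcal F}\ \max\Big\{\tfrac12-P(X=v),\ P(v\not\preceq X)\Big\}\in\big[0,\tfrac12\big].$$

**Theorem V.1.** *With probability one, the fsbp of $H$ at $\mathbf X_n$ converges to $\beta$, and for every $\varepsilon\in[0,\beta)$,*

$$\liminf_{n\to\infty}\ \inf_{N_{\lfloor\varepsilon n\rfloor}(\mathbf X_n)}H>0,\qquad\limsup_{n\to\infty}\ \sup_{N_{\lfloor\varepsilon n\rfloor}(\mathbf X_n)}H<\infty .$$

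Thus the limit is $1/2$ exactly when every atom $v$ of the distribution satisfies $P(v\preceq X)\le1/2$. For $S$, $Q$ and $T$, Theorem IV.2 bounds the upper limit of the fsbp by $(1/2-\Delta)^+$, where $\Delta=\sup_vP(X=v)$.

For example, suppose that a respondent gives the default answer $v=\mathrm{Tri}(4,5,6)$ with probability $0.4$. Otherwise the answer is $\mathrm{Tri}(Y-A,Y,Y+A')$, where $Y$ is any random variable and $A,A'$ are independent and uniform on $[0,1.5]$. Then $v$ is the only atom, and $P(v\preceq X)=0.4+0.6/9<1/2$. The limiting fsbp of $H$ is $0.5$. The bound (1) tends to $0.3$, and $S$, $Q$ and $T$ reach at most $0.1$.

## VI. Concluding remarks

The lack of a subtraction for fuzzy numbers raises the limits of robust scale estimation, and formula (2) gives the exact amount. The estimate $H$ has the following properties:

- It is location-free and Lipschitz, and it can be computed exactly for trapezoidal data.
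- Neither of its breakdown points is ever lower than the corresponding one of $S$, $Q$ or $T$.
- At every sample, its implosion breakdown point is the highest one compatible with its explosion breakdown point.
- Its fsbp is the highest possible at every sample without ties.

Theorem IV.1 remains true if data, replacements and translations are all required to be trapezoidal, because the constructions in its proof then stay within that class. The density statement in Theorem IV.2(i) refers to the full space $\mathcal F^n$.

The efficiency and the maximum bias of the new estimates have not been studied here. The general breakdown formulas use $\delta$ only through Lemma II.1, so other defects with the same properties could be compared on those criteria.

## Appendix: Proofs

### A. Proofs of Lemma II.1 and Proposition III.1

*Proof of Lemma II.1.* (a) The functions $\ell_U,L_U,R_U$ are additive and positively homogeneous in $U$. Passing from $U$ to $-U$ preserves $\ell_U$ and exchanges $L_U$ and $R_U$.

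(b) If $V=U+W$, additivity and nonnegativity make all the integrands vanish. Conversely, suppose that $\delta(U,V)=0$. Then $\ell_U\le\ell_V$, $L_U\le L_V$ and $R_U\le R_V$ almost everywhere, and hence everywhere by left-continuity of the endpoint functions. So $l(\alpha)=\inf V_\alpha-\inf U_\alpha$ is nondecreasing, $u(\alpha)=\sup V_\alpha-\sup U_\alpha$ is nonincreasing, and $l\le u$. These functions inherit the boundedness and one-sided continuity required in Section II-A. They define $W\in\mathcal F$ with $V=U+W$.

(c) Let $e(\alpha)=|\inf U_\alpha-\inf U'_\alpha|+|\sup U_\alpha-\sup U'_\alpha|$, so that $\int_0^1e=2\rho_1(U,U')$. Then

$$|\ell_U-\ell_{U'}|\le e(\alpha),\qquad|L_U-L_{U'}|+|R_U-R_{U'}|\le e(\alpha)+e(\alpha').$$

The integral of $e(\alpha)+e(\alpha')$ over $\alpha<\alpha'$ equals $\int_0^1e$. Hence $|\delta(U,V)-\delta(U',V)|\le\rho_1(U,U')$. The second argument is treated in the same way.

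(d) This follows from (c), since $\delta(0,V)=0$. ∎

*Proof of Proposition III.1.* Permutation invariance is clear. Translations and nonzero scalings preserve ties, and hence preserve the $g$-large sets. Both $\rho_1$ and $\delta$ are translation invariant and absolutely homogeneous, and $H_g(0,\dots,0)=0$. This gives the two identities in Definition II.3. At the sample $x_i=\mathrm{Tri}(0,i/n,1)$ all the $D_i$ are positive, so $H_g$ is not identically zero.

If each observation moves by at most $\theta$, each distance and each defect changes by at most $2\theta$. So do their order statistics and means, which gives the Lipschitz bound. ∎

### B. Proof of Theorem IV.3(i)

For $\mathbf y\in N_k(\mathbf x)$, call an index $j$ *retained* if $y_j=x_j$.

*Explosion.* Let $k\le n-g(m(\mathbf x))$. The set $J$ of retained indices satisfies $\#J\ge g(m(\mathbf x))\ge g(m(\mathbf y_J))$, so it is $g$-large for $\mathbf y$. By Lemma II.1(d), every retained $i$ satisfies

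$$r_i(\mathbf y)+D_i(\mathbf y)\le\max_{j,j'}\rho_1(x_j,x_{j'})+\max_j\rho_1(x_j,0). \tag{5}$$

Thus $H_g$ is bounded on $N_k(\mathbf x)$.

*Implosion.* Let $0\le k<B_g(\mathbf x)$. A constant sample has $B_g=0$, so $\mathbf x$ is not constant. Let $\eta$ be the smallest positive number among all the $\rho_1(x_j,x_{j'})$ and $\delta(x_j,x_{j'})$. We show that

$$H_g(\mathbf y)\ge\eta/n\qquad\text{for all }\mathbf y\in N_k(\mathbf x). \tag{6}$$

Fix $i$ and write $r=r_i(\mathbf y)$. If $r\ge\eta/2$, then $r+D_i(\mathbf y)\ge\eta/n$. Assume therefore that $r<\eta/2$, and let $J$ be a $g$-large set for $\mathbf y$ with $\rho_1(y_i,y_j)\le r$ for all $j\in J$.

By (4), $\#J\ge g(1)=g(0)>k$, so $J$ contains $t\ge1$ retained indices. The corresponding observations are at mutual distances less than $\eta$. They therefore share one value $v$, with $t\le m_{\mathbf x}(v)$ and $\rho_1(y_i,v)\le r$. The other indices of $J$ are not retained, and $m(\mathbf y_J)\ge t$. Hence

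$$k\ \ge\ \#J-t\ \ge\ g(t)-t\ \ge\ g(m_{\mathbf x}(v))-m_{\mathbf x}(v).$$

Since $k<B_g(\mathbf x)$, formula (3) forces $d_{\mathbf x}(v)>k$. So some retained index $j$ has $v\not\preceq x_j$, and then $\delta(v,x_j)\ge\eta$ by Lemma II.1(b). By Lemma II.1(c), $\delta(y_i,y_j)\ge\eta-r$. Consequently

$$r+D_i(\mathbf y)\ge r+\frac{\eta-r}n\ge\frac\eta n,$$

which proves (6). ∎

### C. A dilation lemma

**Lemma A.1.** *Let $\tau$ be a scale estimate, let $\mathbf x,\mathbf x'\in\mathcal F^n$, and let $w\preceq v$. Let $t$ be an integer with $0\le t\le\min\{m_{\mathbf x}(w),m_{\mathbf x'}(v)\}$. If $1\le h\le n$ and $\kappa^+(\tau,\mathbf x)\ge n+1-h$, then*

$$\kappa^-(\tau,\mathbf x')\le\max\{h-t,\ d_{\mathbf x'}(v)\}.$$

*Proof.* Let $b$ be the right-hand side, so that $0\le b\le n-t$. Reordering a sample does not change its breakdown points. We may thus assume that $x_i=w$ and $x'_i=v$ for $i\le t$. Since $b\ge d_{\mathbf x'}(v)$, we may also assume that $x'_i=v+W_i$ with $W_i\in\mathcal F$ for all $i>t+b$. Write $v=w+Z$ with $Z\in\mathcal F$.

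For $\lambda\ge1$ define

$$y_i=\begin{cases}x_i,&i\le t+b,\\ w+\lambda W_i,&i>t+b,\end{cases}\qquad\quad\mathbf z=\lambda^{-1}\mathbf y+\big((1-\lambda^{-1})w+Z\big).$$

Since $n-t-b\le n-h$, we have $\mathbf y\in N_{n-h}(\mathbf x)$, so $\tau(\mathbf y)$ is bounded in $\lambda$. Moreover, $z_i=w+Z=x'_i$ for $i\le t$, and $z_i=w+Z+W_i=x_i'$ for $i>t+b$. Thus $\mathbf z\in N_b(\mathbf x')$, and $\tau(\mathbf z)=\tau(\mathbf y)/\lambda\to0$ as $\lambda\to\infty$. ∎

### D. Proof of Theorem IV.1

(i) Apply Lemma A.1 with $\mathbf x'=\mathbf x$, $w=v$ and $t=m_{\mathbf x}(v)$, and minimize over $v$.

(ii) Theorem IV.3(i) gives $\kappa^+(H_h,\mathbf x)\ge n+1-h$ and $\kappa^-(H_h,\mathbf x)\ge B_h(\mathbf x)$. Part (i) makes the second inequality an equality. The first is an equality for $h=1$, because $\kappa^+\le n$. For $h\ge2$, consider

$$\mathbf y=(x_1,\dots,x_{h-1},\ h\lambda,\ (h+1)\lambda,\ \dots,\ n\lambda)\in N_{n+1-h}(\mathbf x). \tag{7}$$

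As $\lambda\to\infty$, the distance between the entries in two different positions tends to infinity unless both positions are smaller than $h$. Every set of $h$ entries therefore has diameter tending to infinity. Hence $\min_ir_i(\mathbf y)\to\infty$, and $H_h$ explodes.

Finally, let $1\le k\le n$. By (i) and (ii), some scale estimate has $\kappa\ge k$ at $\mathbf x$ if and only if $B_{n+1-k}(\mathbf x)\ge k$, and in that case $H_{n+1-k}$ does. This condition says that every $v$ satisfies $n+1-m_{\mathbf x}(v)\ge2k$ or $d_{\mathbf x}(v)\ge k$. That is equivalent to $K(\mathbf x)\ge k$. ∎

### E. Proof of Theorem IV.2

The values for $H$ follow from Theorem IV.1, as $n+1-h_n=\lfloor(n+1)/2\rfloor$. The inequality $B_{h_n}(\mathbf x)\ge(h_n-m(\mathbf x))^+$ is immediate from (3).

If some $h_n$ entries of a sample have diameter $\theta$, then at least $h_n$ high medians and at least $\binom{h_n}2$ pairwise distances are at most $\theta$. So $S,Q,T\le\theta$. Applied to retained entries, this gives $\kappa^+(\sigma,\mathbf x)\ge n+1-h_n$. Applied to $h_n$ copies of a most frequent value, it gives $\kappa^-(\sigma,\mathbf x)\le(h_n-m(\mathbf x))^+$.

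Along (7) with $h=h_n$, all high medians tend to infinity, and only $\binom{h_n-1}2$ pairwise distances stay bounded. Thus $S$, $Q$ and $T$ explode, and $\kappa^+(\sigma,\mathbf x)=n+1-h_n$.

(i) Consider the terms in (3) with $g\equiv h_n$. If $v$ is an observation, its term is at least $\lceil n/2\rceil=\lfloor(n+1)/2\rfloor$ by hypothesis. Otherwise its term is at least $h_n\ge\lfloor(n+1)/2\rfloor$. So $\kappa(H,\mathbf x)=\lfloor(n+1)/2\rfloor$, and this equals $K(\mathbf x)$ by Theorem IV.1 and (4).

The set of samples with $\delta(x_i,x_j)>0$ for all $i\ne j$ is open by Lemma II.1(c). These samples have no ties and satisfy $d_{\mathbf x}(x_i)=n-1\ge n/2$.

To prove density, fix $\mathbf x$. Choose distinct levels $\alpha_1,\dots,\alpha_n\in(0,1)$ at which all the monotone functions $\alpha\mapsto\inf(x_j)_\alpha$ are continuous. Let $E_i$ have levels $[-1,0]$ for $\alpha\le\alpha_i$ and $\{0\}$ for $\alpha>\alpha_i$, and put $y_i=x_i+\theta E_i$ with $\theta>0$. For $j\ne i$, the function $\inf(y_j)_\alpha-\inf(y_i)_\alpha$ jumps downwards at $\alpha_i$, so $y_i\not\preceq y_j$. Finally, $\mathbf y\to\mathbf x$ as $\theta\to0$.

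(ii) Without ties, $\kappa(H,\mathbf x)\ge h_n-1=\lfloor n/2\rfloor$. If $d_{\mathbf x}(x_i)<n/2$, then taking $v=x_i$ in (2) gives $K(\mathbf x)\le\lfloor n/2\rfloor$. Since $\kappa(H,\mathbf x)\le K(\mathbf x)$, both are equal to $\lfloor n/2\rfloor$. ∎

### F. Proof of Theorem IV.3(ii) and (iii)

(ii) For $1\le s\le n$, let

$$G(s)=\min\{n+1-\kappa^+(\tau,\mathbf x):\ m(\mathbf x)\ge s\}\in\{1,\dots,n\}.$$

The function $G$ is nondecreasing. Choose a sample $\mathbf x^s$ attaining the minimum, and a value $w_s$ occurring at least $s$ times in it. Put $W=w_1+\dots+w_n$ and

$$g(t)=\min_{1\le s\le t}\{G(s)+t-s\}\quad(1\le t\le n),\qquad g(0)=g(1)=G(1).$$

Then $1\le g(t)\le G(t)\le n$ for $t\ge1$. For $1\le t<n$ we have $g(t+1)=\min\{g(t)+1,G(t+1)\}$ and $G(t+1)\ge g(t)$. So $g$ is a size rule. Also

$$\kappa^+(\tau,\mathbf x)\le n+1-G(m(\mathbf x))\le n+1-g(m(\mathbf x)).$$

Now fix $\mathbf x$ and $v$, and let $t=m_{\mathbf x}(v)$. If $t\ge1$, choose $s\le t$ with $g(t)-t=G(s)-s$. The value $w_s$ occurs at least $s$ times in $\mathbf x^s$, the value $v+W$ occurs at least $s$ times in $\mathbf x+W$, and $w_s\preceq v+W$. Lemma A.1 with $h=G(s)$ gives

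$$\kappa^-(\tau,\mathbf x+W)\le\max\{G(s)-s,\ d_{\mathbf x+W}(v+W)\}=\max\{g(t)-t,\ d_{\mathbf x}(v)\}.$$

If $t=0$, the same final bound follows from Lemma A.1 applied with $\mathbf x^1$, $w_1$, $h=G(1)$ and $t=0$. Minimizing over $v$ proves (ii).

(iii) Let $h=G(1)$, so that $\kappa^+(\tau,\cdot)\le n+1-h$ everywhere, with equality at $\mathbf x^1$. For any $W_{h+1},\dots,W_n\in\mathcal F$, the quantity

$$\tau(x^1_1,\dots,x^1_h,\lambda W_{h+1},\dots,\lambda W_n)$$

is bounded in $\lambda\ge1$. Divide the sample by $\lambda$ and let $\lambda\to\infty$. Lower semicontinuity yields $\tau(0,\dots,0,W_{h+1},\dots,W_n)=0$.

By translation, $\tau$ vanishes at every sample that contains at least $h$ copies of some $v$ and has $v$ as a summand of every entry. Given $\mathbf x$ and $v$, such a sample is obtained by changing $\max\{h-m_{\mathbf x}(v),d_{\mathbf x}(v)\}$ entries different from $v$ into $v$, including all those of which $v$ is not a summand. Hence $\kappa^-(\tau,\mathbf x)\le B_h(\mathbf x)$. The comparison with $H_h$ follows from Theorem IV.1(ii). ∎

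### G. Proof of Theorem IV.4

(i) The function $f(t)=t+1+\lfloor(n-t)/3\rfloor$ has increments in $\{0,1\}$, and $f(t)\le n$ for $t<n$. Also $f(0)\le f(1)=1+\lfloor(n+2)/3\rfloor\le h_n$ for $n\ge2$. So $g^*$ is a size rule with $g^*(0)=g^*(1)=h_n$.

If $\mathbf x$ has no ties, then $B_{g^*}(\mathbf x)=B_{h_n}(\mathbf x)$. Theorems IV.3(i) and IV.2 give $\kappa(H_{g^*},\mathbf x)\ge\kappa(H,\mathbf x)=K(\mathbf x)$, and equality follows from Theorem IV.1.

In general, let $m=m(\mathbf x)$. If $m=n$, then $K(\mathbf x)=0$ and there is nothing to prove. If $m<n$, taking a most frequent value in (2) gives $K(\mathbf x)\le n-m$. Together with (4), this yields

$$\kappa^+(H_{g^*},\mathbf x)\ge\min\left\{\left\lfloor\frac{n+1}2\right\rfloor,\ n-m-\left\lfloor\frac{n-m}3\right\rfloor\right\}\ge\frac23K(\mathbf x).$$

For $0\le t<n$,

$$g^*(t)-t\ \ge\ 1+\left\lfloor\frac{n-t}3\right\rfloor\ \ge\ \frac{n+1-t}3\ \ge\ \frac23\left\lfloor\frac{n+1-t}2\right\rfloor .$$

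Comparing (3) with (2) term by term gives $\kappa^-(H_{g^*},\mathbf x)\ge B_{g^*}(\mathbf x)\ge\frac23K(\mathbf x)$.

(ii) We may assume that $c>0$. Let $p=\lfloor n/2\rfloor$, $U=\mathrm{Tri}(0,0,1)$ and $V=\mathrm{Tri}(0,1,1)$. Let $\mathbf x$ consist of $n-p$ copies of $U$ and $p$ copies of $V$. Let $\mathbf x'$ consist of $n-p$ copies of $U$ and $p$ copies of $U+1$.

Neither of $U$, $V$ is a summand of the other, so $K(\mathbf x)\ge p$. Since $m(\mathbf x')=n-p$, we have $K(\mathbf x')\ge\lfloor(p+1)/2\rfloor\ge p/2$. Thus

$$\kappa^+(\tau,\mathbf x)\ge cp,\qquad\kappa^-(\tau,\mathbf x')\ge cp/2>0.$$

Apply Lemma A.1 with $w=v=U$, $t=n-p$ and $h=n+1-\kappa^+(\tau,\mathbf x)$. As $d_{\mathbf x'}(U)=0$, it gives

$$\kappa^-(\tau,\mathbf x')\le\big(p+1-\kappa^+(\tau,\mathbf x)\big)^+ .$$

The left-hand side is positive, so $\frac32cp\le\kappa^+(\tau,\mathbf x)+\kappa^-(\tau,\mathbf x')\le p+1$. This is the stated bound. For $n\ge6$ it gives $c\le8/9$. ∎

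### H. Proof of Theorem V.1

The endpoint functions embed $(\mathcal F,\rho_1)$ in $L^1\times L^1$, so its completion $\overline{\mathcal F}$ is complete and separable. By Lemma II.1(c), $\delta$ extends to $\overline{\mathcal F}\times\overline{\mathcal F}$ with the same Lipschitz bound. Let $\mu$ be the law of $X$ and $\mu_n$ the empirical law of $\mathbf X_n$, both regarded on $\overline{\mathcal F}$.

We use three standard facts about such spaces [13, Chapter 11]:

- almost surely, $\mu_n\to\mu$ weakly;
- a weakly convergent sequence of laws is uniformly tight;
- weak convergence implies $\limsup\mu_n(C)\le\mu(C)$ for closed $C$, and $\liminf\mu_n(O)\ge\mu(O)$ for open $O$.

Fix an outcome for which $\mu_n\to\mu$, and let $0\le\varepsilon<\beta$. In particular, $\varepsilon<1/2$.

*Upper bound.* Choose $M$ such that the open ball of radius $M$ about $0$ has $\mu$-measure greater than $1/2+\varepsilon$. For large $n$, every $\mathbf y\in N_{\lfloor\varepsilon n\rfloor}(\mathbf X_n)$ has at least $h_n$ entries in this ball. Such an entry has $r_i\le2M$ and $D_i\le M$, so $H(\mathbf y)\le3M$.

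*Lower bound.* Suppose that $\theta_n=H(\mathbf y^n)\to0$ along a subsequence, with $\mathbf y^n\in N_{\lfloor\varepsilon n\rfloor}(\mathbf X_n)$. Let $c_n$ be an entry of $\mathbf y^n$ attaining the minimum in Definition III.2. The definition of $r_i$ and Markov's inequality applied to $D_i$ give, for every $s>0$,

$$\mu_n\{\rho_1(c_n,\cdot)\le\theta_n\}\ge\tfrac12-\varepsilon,\qquad\mu_n\{\delta(c_n,\cdot)>s\}\le\varepsilon+\theta_n/s. \tag{8}$$

Take a compact set $C$ with $\mu_n(C)>1/2+\varepsilon$ for all $n$. By (8), $c_n$ lies within distance $\theta_n$ of $C$. So $c_n\to v\in\overline{\mathcal F}$ along a further subsequence. For fixed $s>0$ and large $n$ in that subsequence,

$$\{\rho_1(c_n,\cdot)\le\theta_n\}\subset\{\rho_1(v,\cdot)\le s\},\qquad\{\delta(v,\cdot)>2s\}\subset\{\delta(c_n,\cdot)>s\}.$$

Weak convergence and (8) now give $\mu\{\rho_1(v,\cdot)\le s\}\ge1/2-\varepsilon$ and $\mu\{\delta(v,\cdot)>2s\}\le\varepsilon$.

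Let $s\downarrow0$. The first inequality gives $P(X=v)\ge1/2-\varepsilon>0$, so $v\in\mathcal F$. The second gives $P(v\not\preceq X)\le\varepsilon$, by Lemma II.1(b). Hence $\beta\le\varepsilon$, a contradiction.

*Convergence of the fsbp.* The two bounds imply $\liminf\kappa(H,\mathbf X_n)/n\ge\beta$. Conversely, for each fixed $v$, Theorem IV.1 and the strong law of large numbers give, almost surely,

$$\limsup_{n\to\infty}\frac{\kappa^-(H,\mathbf X_n)}n\le\max\Big\{\tfrac12-P(X=v),\ P(v\not\preceq X)\Big\}.$$

Applying this to a sequence of values $v$ along which the right-hand side tends to $\beta$ completes the proof. ∎

## References

[1] M.L. Puri and D.A. Ralescu, "Fuzzy random variables," *J. Math. Anal. Appl.*, Vol. 114, pp. 409–422, 1986.

[2] D.L. Donoho and P.J. Huber, "The notion of breakdown point," in: *A Festschrift for Erich L. Lehmann* (P.J. Bickel, K. Doksum and J.L. Hodges Jr., Eds.). Belmont: Wadsworth, 1983, pp. 157–184.

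[3] P.J. Rousseeuw and C. Croux, "Explicit scale estimators with high breakdown point," in: *$L_1$-Statistical Analysis and Related Methods* (Y. Dodge, Ed.). Amsterdam: North-Holland, 1992, pp. 77–92.

[4] P.J. Rousseeuw and C. Croux, "Alternatives to the median absolute deviation," *J. Amer. Statist. Assoc.*, Vol. 88, pp. 1273–1283, 1993.

[5] P.L. Davies and U. Gather, "Breakdown and groups" (with discussion), *Ann. Statist.*, Vol. 33, pp. 977–1035, 2005.

[6] P.L. Davies, "Aspects of robust linear regression," *Ann. Statist.*, Vol. 21, pp. 1843–1899, 1993.

[7] P.L. Davies and U. Gather, "The breakdown point — examples and counterexamples," *REVSTAT*, Vol. 5, pp. 1–17, 2007.

[8] S. de la Rosa de Sáa, M.A. Lubiano, B. Sinova and P. Filzmoser, "Robust scale estimators for fuzzy data," *Adv. Data Anal. Classif.*, Vol. 11, pp. 731–758, 2017.

[9] S. de la Rosa de Sáa, M.A. Lubiano, B. Sinova, P. Filzmoser and M.A. Gil, "Location-free robust scale estimates for fuzzy data," *IEEE Trans. Fuzzy Syst.*, Vol. 29, pp. 1682–1694, 2021.

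[10] R. Goetschel and W. Voxman, "Elementary fuzzy calculus," *Fuzzy Sets Syst.*, Vol. 18, pp. 31–43, 1986.

[11] M. Hukuhara, "Intégration des applications mesurables dont la valeur est un compact convexe," *Funkcial. Ekvac.*, Vol. 10, pp. 205–223, 1967.

[12] P. Diamond and P. Kloeden, "Metric spaces of fuzzy sets," *Fuzzy Sets Syst.*, Vol. 35, pp. 241–249, 1990.

[13] R.M. Dudley, *Real Analysis and Probability*. Cambridge: Cambridge University Press, 2002.
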